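\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand\labelenumi{(\roman{enumi})}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\Om}{\Omega}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Radius Theorems for Transversality of Collections of Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute exactly how much finitely many closed sets in an Asplund space must be deformed near a common point in order to lose transversality or subtransversality. The formulas also cover H\"older subtransversality, H\"older transversality of two sets, and intrinsic transversality of two sets in a Hilbert space. This answers a question raised by Cuong. We apply the results to alternating projections between two closed sets in a Hilbert space. We characterize the pairs for which local convergence survives all small Lipschitz deformations, prove that such convergence is necessarily linear, and give a sharp bound for the rate in terms of the radius of intrinsic transversality. Two closed semialgebraic sets have this stability after almost every orthogonal transformation of one of them about the common point, which may be singular.
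\end{abstract}

\section{Introduction}
Feasibility problems, constraint qualifications and calculus rules all lead to the inclusion
\[
x\in\Om_1\cap\dots\cap\Om_m,
\]
where $\Om=(\Om_1,\dots,\Om_m)$ is a collection of $m\ge2$ closed subsets of a Banach space $X$. Its conditioning at a solution $\bx$ is described by transversality properties; see \cite{Kru05,KT,KLT,CK}.

\begin{definition}\label{D1}
Let $q\in(0,1]$. The collection $\Om$ is \emph{transversal of order $q$} at $\bx$ if there is a $\tau>0$ such that
\begin{equation}\label{tr}
\tau\, d\Big(x,\bigcap_{i}(\Om_i-x_i)\Big)\le\max_i d^q(x,\Om_i-x_i)
\end{equation}
for all $x$ near $\bx$ and all $x_1,\dots,x_m$ near $0$. It is \emph{subtransversal of order $q$} if this holds with $x_1=\dots=x_m=0$. The order is omitted when $q=1$. The supremum of the numbers $\tau$ in the definition of transversality with $q=1$ is the modulus $\tr\Om$; it is $0$ if there are none.
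\end{definition}

A third property was introduced by Drusvyatskiy, Ioffe and Lewis \cite{DIL} to prove linear convergence of alternating projections. Here $N_A$ denotes the Fr\'echet normal cone.

\begin{definition}
Closed subsets $A,B$ of a Hilbert space are \emph{intrinsically transversal} at $\bx\in A\cap B$ if there is a $\tau>0$ such that
\[
\max\{d(e,N_A(a)),\,d(-e,N_B(b))\}\ge\tau,\qquad e:=\frac{b-a}{\|b-a\|},
\]
for all $a\in A\setminus B$ and $b\in B\setminus A$ near $\bx$.
\end{definition}

A radius theorem gives the distance from a problem to the problems that lack a given property. For metric regularity of a mapping with closed graph, the distance with respect to Lipschitz perturbations equals the modulus of regularity. This was proved by Dontchev, Lewis and Rockafellar \cite{DLR} in finite dimensions and by Gfrerer and Kruger \cite{GK1} in Asplund spaces, in answer to a question of Ioffe \cite{Iof}. For subregularity, the Lipschitz radius is estimated from both sides in \cite{DGK,GK2}.

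Cuong \cite[Section~6]{Cuo} observed that no such results were available for collections of sets, and asked for them. He also asked for radius results in the H\"older setting. There are two obstacles. First, transversality of $\Om$ is metric regularity of $x\mapsto\prod_i(\Om_i-x)$, but an additive perturbation of this mapping generally no longer has this form. Second, the H\"older Lyusternik--Graves theorems of \cite{HN,Cuo} use perturbations that are H\"older continuous with exponent $1/q$. On a normed space these are locally constant when $q<1$. We therefore deform the sets themselves, and require the order $1/q$ at the reference point only. We write $\lip f(x)$ for the infimum of the Lipschitz constants of $f$ on neighbourhoods of $x$.

\begin{definition}\label{D3}
A \emph{deformation} is a bi-Lipschitz bijection $\Phi:X\to X$ with $\Phi(\bx)=\bx$. For $q\in(0,1]$, put
\[
\size_q\Phi:=\limsup_{x\to\bx,\ x\ne\bx}\frac{\lip(\Phi-I)(x)}{\|x-\bx\|^{1/q-1}}.
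\]
For a tuple $\Phi=(\Phi_1,\dots,\Phi_m)$, put $\size_q\Phi:=\max_i\size_q\Phi_i$ and $\Phi\Om:=(\Phi_1(\Om_1),\dots,\Phi_m(\Om_m))$. Let $\bar\eps:=1$ if $q=1$, and $\bar\eps:=+\infty$ otherwise. The \emph{radius} of a property $P$ at $\bx$ is
\[
\rad_q[P]:=\min\big\{\bar\eps,\ \inf\{\size_q\Phi\mid \Phi\Om\text{ does not have }P\text{ at }\bx\}\big\}.
\]
\end{definition}

Thus $\size_1\Phi=\lip(\Phi-I)(\bx)$. We truncate at $1$ because a perturbation of the identity with Lipschitz constant $1$ can collapse a set to a point.

Our main result, Theorem~\ref{main}, gives exact formulas in terms of normal cones for the radii of the three properties above. For transversality it assumes $q=1$ or $m=2$, and for intrinsic transversality it assumes $q=1$. In a Hilbert space and for $q=1$, the radius of transversality is $\min\{1,\tr\Om\}$; with other norms this equality can fail. We then show that, for arbitrary closed sets in a Hilbert space, convergence of alternating projections has the same radius as their linear convergence.

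Section~\ref{S2} collects the tools. Section~\ref{S3} introduces three dual constants and derives sufficient conditions from them. Section~\ref{S4} identifies these constants with the radii. Alternating projections are studied in Section~\ref{S5}, and Section~\ref{S6} lists what remains open.

\section{Preliminaries}\label{S2}
From now on, $X\neq\{0\}$ is an Asplund space, the sets are closed, and $\bx=0$ belongs to all of them. Products carry the maximum norm, $B_r(x)$ is an open ball, and a Hilbert space is identified with its dual. We fix $q\in(0,1]$ and put
\[
\sigma:=1/q-1,\qquad h(x):=q\|x\|^{1/q},
\]
so that $\lip h(x)=\|x\|^\sigma$ for $x\ne0$. If $\size_q\Phi<\eps$ and $f=\Phi-I$, then integration along rays gives $\|f(x)\|\le\eps h(x)$ near $0$.

For $a\in A\subset X$ and $v\in X^*$, put
\[
\beta_A(a;v):=\limsup_{A\ni y\to a,\ y\ne a}\frac{\langle v,y-a\rangle}{\|y-a\|},
\]
with the value $-\infty$ at isolated points. Then $N_A(a)=\{v\mid\beta_A(a;v)\le0\}$ and $\beta_A(a;v)\le d(v,N_A(a))$. We call $v$ a \emph{sharp} normal if $\beta_A(a;v)<0$.

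We use the Ekeland variational principle and a standard consequence of the fuzzy and convex sum rules; see \cite{Mor}.

\begin{lemma}\label{EVP}
Let $\varphi\ge0$ be a continuous function on a complete metric space, $x_0$ a point, and $\lambda>0$. There is a point $\hat x$ that satisfies $\varphi(\hat x)+\lambda d(\hat x,x_0)\le\varphi(x_0)$ and minimizes $\varphi+\lambda d(\cdot,\hat x)$.
\end{lemma}

\begin{lemma}\label{SR}
Let $m\ge1$, let $\varphi:X^m\to\R$ be convex and Lipschitz, and let $\hat a$ be a local minimizer of $\varphi+\lambda\|\cdot-\hat a\|$ on $\prod_i\Om_i$. For every $\eta>0$, there are $a\in\prod_i\Om_i$ and $a'\in X^m$ in $B_\eta(\hat a)$, a subgradient $(u_i)\in\partial\varphi(a')$, and normals $n_i\in N_{\Om_i}(a_i)$ such that $\sum_i\|u_i+n_i\|<\lambda+\eta$.
\end{lemma}

The following formula is due to Kruger \cite{Kru05}; see also \cite{KT}.

\begin{lemma}\label{Kru}
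$\displaystyle\tr\Om=\lim_{\delta\downarrow0}\,\inf\Big\{\big\|\textstyle\sum_i n_i\big\|\ \Big|\ a_i\in\Om_i\cap B_\delta(0),\ n_i\in N_{\Om_i}(a_i),\ \sum_i\|n_i\|=1\Big\}.$
\end{lemma}

The next lemma will let us move normals away from the reference point.

\begin{lemma}\label{move}
Let $\beta:=\beta_A(a;v)\ge0$. For every $\eta>0$, there are points $a'\in A\setminus\{a\}$ arbitrarily close to $a$ with $d(v,N_A(a'))<\beta+6\eta$.
\end{lemma}

\begin{proof}
For small $\delta>0$, the function $\varphi(y):=(\beta+\eta)\|y-a\|-\langle v,y-a\rangle$ is nonnegative on $A\cap\overline B_\delta(a)$. There is a $y_0\in A$ with $0<\|y_0-a\|<\delta/2$ and $\varphi(y_0)\le2\eta\|y_0-a\|$. Lemma~\ref{EVP} with $\lambda=4\eta$ gives a point $\hat y$ with $\|\hat y-y_0\|\le\|y_0-a\|/2$, hence $0<\|\hat y-a\|<\delta$. Apply Lemma~\ref{SR} at $\hat y$, and note that every subgradient of $\varphi$ is within $\beta+\eta$ of $-v$.
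\end{proof}

Finally, if $n_1,\dots,n_m\in X^*$ are not all zero, then the vectors
\begin{equation}\label{bal}
v_i:=n_i-\frac{\|n_i\|}{\sum_j\|n_j\|}\sum_jn_j
\quad\text{satisfy}\quad
\sum_iv_i=0,\qquad \|v_i-n_i\|=\frac{\|\sum_jn_j\|}{\sum_j\|n_j\|}\,\|n_i\|.
\end{equation}

\section{Dual conditions for H\"older transversality properties}\label{S3}
The following definition records where a deformation of size $\eps$ could send a point, and which normals it could create there.

\begin{definition}\label{conf}
Let $0<\eps<\bar\eps$. A triple $(a,z,v)\in A\times X\times X^*$ is \emph{$\eps$-admissible} for $A$ if either
\[
a\ne0,\qquad\|z-a\|\le\eps h(a),\qquad d(v,N_A(a))\le\eps\|a\|^\sigma\|v\|,
\]
or $a=z=0$ and $v$ is zero or a sharp normal to $A$ at $0$.

An \emph{$\eps$-configuration} for $\Om$ consists of $\eps$-admissible triples $(a_i,z_i,v_i)$ for $\Om_i$, $i=1,\dots,m$, such that $\sum_iv_i=0$ and not all $v_i$ vanish. We distinguish three types.
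\begin{itemize}
\item[(T)] No further condition is imposed.
\item[(S)] $z_1=\dots=z_m\ne0$.
\item[(I)] This type is defined when $X$ is Hilbert, $q=1$ and $m=2$. The vector $z_2-z_1$ is a positive multiple of $v_1$, and for $\{i,j\}=\{1,2\}$ there is a $u_i\notin\Om_i$ with
\begin{equation}\label{hole}
\|z_j-u_i\|\le\eps\|u_i\|,\qquad \|(z_j-u_i)-(z_i-a_i)\|\le\eps\|u_i-a_i\|.
\end{equation}
\end{itemize}
The constant $\theta_T$, $\theta_S$ or $\theta_I$ is the infimum of the $\eps$ for which there are $\eps$-configurations of the corresponding type with $\max_i\|a_i\|$ arbitrarily small. It equals $\bar\eps$ if there is no such $\eps$.
\end{definition}

In types (S) and (I), all $a_i$ are nonzero. Indeed, $a_j=0$ implies $z_j=0$, and in type (I) this would force $u_i=0\in\Om_i$. Condition \eqref{hole} will ensure that $z_j$ lies outside the deformed set $\Om_i$.

\begin{proposition}\label{P1}
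Let $q=1$.
\begin{enumerate}
\item The constant $\theta_T$ does not change if at $a=0$ one admits all $v$ with $d(v,N_A(0))\le\eps\|v\|$.
\item If $\theta_T>0$, then $\Om$ is transversal. If $X$ is Hilbert, then $\theta_T=\min\{1,\tr\Om\}$.
\item If $X$ is Hilbert and $m=2$, then
\[
\theta_S=\liminf\ \max\Big\{\frac{\|a_1-a_2\|}{\|a_1\|+\|a_2\|},\ \frac{\|n_1+n_2\|}2\Big\}.
\]
The lower limit is taken over $a_i\in\Om_i\setminus\{0\}$ tending to $0$ and unit vectors $n_i\in N_{\Om_i}(a_i)$; it is $1$ if there are no such sequences.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Such a $v\neq0$ is either sharp or, by Lemma~\ref{move}, admissible with any larger $\eps$ at nonzero points arbitrarily close to $0$.

(ii) If $\tr\Om=0$, then Lemma~\ref{Kru}, \eqref{bal} and (i) give $\theta_T=0$. Let $X$ be Hilbert and $\eps<1$. For $v\ne0$ and a closed convex cone $N$, the inequality $d(v,N)\le\eps\|v\|$ means that $v$ makes an angle at most $\arcsin\eps$ with a ray of $N$. The inequality $\|v-n\|\le\eps\|n\|$ gives the same bound for the angle between $v$ and $n$. Hence \eqref{bal} yields $\theta_T\le\tr\Om$.

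Conversely, take an $\eps$-configuration. If $v_i\neq0$, choose $n_i$ on such a ray of $N_{\Om_i}(a_i)$ with $n_i-v_i\perp v_i$; otherwise put $n_i=0$. Then $\|n_i-v_i\|\le\eps\|n_i\|$, so $\|\sum n_i\|\le\eps\sum\|n_i\|$. Thus $\tr\Om\le\theta_T$ whenever $\theta_T<1$.

(iii) The point $z_1=z_2$ exists if and only if $\|a_1-a_2\|\le\eps(\|a_1\|+\|a_2\|)$, and it is then nonzero. The vector $v_1=-v_2\neq0$ exists if and only if there are unit normals such that the angle between $n_1$ and $-n_2$ is at most $2\arcsin\eps$, that is, $\|n_1+n_2\|\le2\eps$.
\end{proof}

\begin{theorem}\label{suff}
\begin{enumerate}
\item If $\theta_S>0$, then $\Om$ is subtransversal of order $q$.
\item If $\theta_T>0$, and $q=1$ or $m=2$, then $\Om$ is transversal of order $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose the conclusion fails. Then there is a sequence of points $x\to0$ for which $r:=\max_id(x,\Om_i)$ and $D:=d(x,\bigcap_i\Om_i)$ are positive and $r=o(D^{1+\sigma})$. Note that $D\le\|x\|$.

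Choose $a_i^0\in\Om_i\cap B_{2r}(x)$. Apply Lemma~\ref{EVP} to $\varphi(a):=\max_i\|a_i-a_1\|$ on $\prod_i\Om_i$, starting from $a^0$, with $\lambda:=16r/D=o(D^\sigma)$. Far enough along the sequence, the resulting point satisfies $\varphi(\hat a)\le4r$ and $\|\hat a_i-x\|\le D/2$. Hence $\varphi(\hat a)>0$ and $\|\hat a_i\|\ge D/2$.

The function $\varphi$ is a seminorm vanishing on the diagonal. Where it is positive, its subgradients satisfy $\sum u_i=0$ and $\sum\|u_i\|\ge1$. Lemma~\ref{SR} therefore gives $a_i\in\Om_i\cap B_r(\hat a_i)$ and $n_i\in N_{\Om_i}(a_i)$ with
\[
\Big\|\sum n_i\Big\|\le2\lambda,\qquad\sum\|n_i\|\ge1-2\lambda.
\]
Define $v_i$ by \eqref{bal}, and put $z_i:=a_1$. Eventually $\|a_i\|\ge D/4$, $\|z_i-a_i\|\le6r$ and $d(v_i,N_{\Om_i}(a_i))\le8\lambda\|v_i\|$. For every $\eps$, these are eventually $\eps$-configurations of type (S). Thus $\theta_S=0$.

(ii) By Proposition~\ref{P1}, we may assume that $\sigma>0$ and $\Om=(A,B)$. Put $Z:=A\times B$ and $G(a,b):=a-b$. Fix $c>0$ with $4c<\theta_T$.

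\emph{Step 1. For all $(a,b)\in Z\setminus\{0\}$ near $0$ and all unit $e\in X^*$,}
\begin{equation}\label{star}
\max\{d(e,N_A(a)),\,d(-e,N_B(b))\}\ge c\|(a,b)\|^\sigma.
\end{equation}
Suppose this fails and, say, $\|a\|\le\|b\|$. Take $n\in N_A(a)$ with $\|n-e\|<c\|b\|^\sigma$. If $a=0$ and $n$ is not sharp, use Lemma~\ref{move} to replace $(a,n)$ by a nearby pair with $a\neq0$ and the same properties. For small $b$, we have $\|n\|\ge1/2$. Then $(a,a,n)$ and $(b,b,-n)$ form a $4c$-configuration, which is impossible near $0$.

\emph{Step 2. Put $c_1:=3^{-\sigma}c/4$. If $\zeta_0\in Z\setminus\{0\}$ is near $0$ and $r:=\|G(\zeta_0)-y\|\le c_1\|\zeta_0\|^{1+\sigma}$, then there is a $\zeta\in Z$ with}
\begin{equation}\label{loc}
G(\zeta)=y,\qquad\|\zeta-\zeta_0\|\le\frac r{2c_1\|\zeta_0\|^\sigma}.
\end{equation}
Apply Lemma~\ref{EVP} to $\|G(\cdot)-y\|$ on $Z$ with $\lambda=2c_1\|\zeta_0\|^\sigma$. The resulting point $\zeta$ satisfies the inequality in \eqref{loc}, so $\|\zeta-\zeta_0\|\le\|\zeta_0\|/2$. If $G(\zeta)\ne y$, then Lemma~\ref{SR} contradicts \eqref{star}.

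\emph{Step 3. If $\zeta_1\in Z$ and $y$ are near $0$, and $0\notin[G(\zeta_1),y]$, then there is a $\zeta\in Z$ with $G(\zeta)=y$ and $c_1h(\zeta)\le L+c_1h(\zeta_1)$, where $L:=\|G(\zeta_1)-y\|$.}

We may assume $L>0$. Consider $\psi(\zeta,s):=Ls+c_1h(\zeta)$ on the closed set
\[
M:=\{(\zeta,s)\in Z\times[0,1]\mid G(\zeta)=y+s(G(\zeta_1)-y)\}.
\]
On $M$, the norm $\|\zeta\|$ is bounded below by some $\mu>0$. Suppose that $\psi(\zeta,s)\le\psi(\zeta_1,1)$ and $s>0$. Then $\zeta$ is near $0$. By \eqref{loc}, we can decrease $s$ by any small $t>0$ and stay in $M$, moving $\zeta$ by at most $Lt/(2c_1\|\zeta\|^\sigma)\le Lt/(2c_1\mu^\sigma)$. This increases $c_1h$ by at most $Lt/2+o(t)$, so $\psi$ decreases by at least $Lt/3$. Hence, for small $\lambda$, the point given by Lemma~\ref{EVP} from $(\zeta_1,1)$ has $s=0$.

\emph{Step 4.} Let $\zeta_0\in Z$ and $y$ be near $0$, with $r:=\|G(\zeta_0)-y\|>0$. We claim that $G(\zeta)=y$ has a solution $\zeta\in Z$ with $\|\zeta-\zeta_0\|\le Cr^q$, where $C$ is a constant. If $r\le c_1\|\zeta_0\|^{1+\sigma}$, this follows from \eqref{loc}. Otherwise $c_1h(\zeta_0)\le r$, and it is enough to find a solution with $c_1h(\zeta)\le2r$.

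If $0\notin[G(\zeta_0),y]$, Step~3 provides one. If $y=0$, take $\zeta=0$. In the remaining case $0<\|y\|\le r$, and we apply Step~3 to a sufficiently small $\zeta_1\in Z$ with $0\notin[G(\zeta_1),y]$. Such points exist. Otherwise $A\subset-\R_+y$ and $B\subset\R_+y$ near $0$, so the sets have opposite sharp normals at $0$, and $\theta_T=0$.

To obtain \eqref{tr}, take $y=x_1-x_2$, and let the components of $\zeta_0$ be almost nearest points to $x+x_1$ in $A$ and to $x+x_2$ in $B$. If $\zeta=(a,b)$ is the solution found above, then $a-x_1=b-x_2$ is the required point of the intersection.
\end{proof}

\begin{remark}
Conditions of type (S) are related to Gfrerer's criteria for subregularity and pseudo-subregularity \cite{Gfr11,Gfr14}. Weights $\|x\|^\sigma$ appear already in Kuo's work on sufficiency of jets \cite{Kuo}. We show next that, with the normalization of Definition~\ref{conf}, the constants are exactly the radii.
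\end{remark}

\section{The radius theorem for collections of sets}\label{S4}
We need two lemmas about a single set. The first says that deformations create only admissible triples.

\begin{lemma}\label{trans}
Let $c>0$ and $\size_q\Phi+2^{1+\sigma}c<\eps<\bar\eps$. Let $(b,z,v)$ be $c$-admissible for $\Phi(A)$, with $b$ sufficiently close to $0$.
\begin{enumerate}
\item If $b\ne0$, then $(a,z,v)$ is $\eps$-admissible for $A$ for some points $a$ arbitrarily close to $\Phi^{-1}(b)$.
\item If $b=0$, then $(a,a,v)$ is $\eps$-admissible for $A$ for some points $a$ arbitrarily close to $0$.
\end{enumerate}
Consequently, for every tuple $\Phi$ of deformations,
\begin{equation}\label{stab}
\theta(\Om)\le\size_q\Phi+2^{1+\sigma}\theta(\Phi\Om),\qquad\theta\in\{\theta_T,\theta_S\}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\eps_0>\size_q\Phi$ with $\eps_1:=\eps_0+2^{1+\sigma}c<\eps$. Put $f:=\Phi-I$ and $a^0:=\Phi^{-1}(b)$. The map $\Phi$ is $2$-Lipschitz near $0$, and
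\begin{equation}\label{id}
\langle v,y-a^0\rangle=\langle v,\Phi(y)-b\rangle-\langle v,f(y)-f(a^0)\rangle.
\end{equation}
If $b\ne0$, it follows that
\[
\beta_A(a^0;v)\le\eps_1\|a^0\|^\sigma\|v\|,\qquad\|z-a^0\|\le ch(b)+\eps_0h(a^0)\le\eps_1h(a^0).
\]
Take $a=a^0$ if $v\in N_A(a^0)$, and use Lemma~\ref{move} otherwise.

Let $b=0$ and $v\neq0$, so that $v$ is sharp for $\Phi(A)$. If $\sigma>0$, then $f(y)=o(\|y\|)$, and $v$ is sharp for $A$. If $\sigma=0$, then \eqref{id} gives $\beta_A(0;v)\le\eps_0\|v\|$, so either $v$ is sharp for $A$ or Lemma~\ref{move} applies.

Applying (i) and (ii) to each triple of a configuration gives \eqref{stab}.
\end{proof}

The second lemma is the converse. We move a point and create a normal at it on two different scales, so the two costs do not add up. This is why the formulas are exact.

\begin{lemma}\label{real}
Let $0<\eps<\eps'<\bar\eps$, and let $(a^k,a^k,v^k)$ be $\eps$-admissible for $A$, with $a^k\to0$. There are numbers $r_k>0$ with the following property. For any points $z^k$ with $\|z^k-a^k\|\le\eps h(a^k)$, every subsequence has a further subsequence along which
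\begin{equation}\label{half}
\Phi(a^k)=z^k,\qquad\langle v^k,x-z^k\rangle\le0\quad\text{for all }x\in\Phi(A)\cap B_{r_k}(z^k),
\end{equation}
for a single deformation $\Phi$ with $\size_q\Phi\le\eps'$.

Suppose also that $X$ is Hilbert, $q=1$, and points $u^k\notin A$ and $p^k\to0$ satisfy
\[
\|p^k-u^k\|\le\eps\|u^k\|,\qquad\|(p^k-u^k)-(z^k-a^k)\|\le\eps\|u^k-a^k\|.
\]
Then one can also achieve $\Phi(u^k)=p^k$, with $r_k$ now depending on all the data.
\end{lemma}

\begin{proof}
If $a^k=0$, then $z^k=0$, and \eqref{half} holds for $\Phi=I$ and some $r_k$. It remains to treat the indices with $a^k\neq0$. Fix $\eps_1\in(\eps,\eps')$ and one such index, which we omit from the notation.

Choose a piecewise linear $\psi:\R_+\to[0,1]$ that vanishes near $0$ and on $[2h(a),\infty)$, equals $1$ near $h(a)$, and has Lipschitz constant at most $\eps_1/(\eps h(a))$. The map
\[
g(y):=\psi(h(y))(z-a)
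\]
satisfies $\lip g(y)\le\eps_1\|y\|^\sigma$, and it equals $z-a$ on $B_{3r}(a)$ for small $r$.

Put $L:=\eps_1\|a\|^\sigma$. If $v\neq0$, choose a unit vector $w$ with $\eps_1\langle v,w\rangle>\eps\|v\|$; otherwise put $w=0$. Since $\beta_A(a;v)\le\eps\|a\|^\sigma\|v\|$, we can decrease $r$ so that $L\le\eps'\|y\|^\sigma$ on $B_{3r}(a)$ and
\begin{equation}\label{cone}
\langle v,y-a\rangle\le L\langle v,w\rangle\|y-a\|\qquad\text{for all }y\in A\cap B_r(a).
\end{equation}
The number $r$ does not depend on $z$. Define
\[
f_k(y):=g(y)-L\min\{\|y-a\|,\,(2r-\|y-a\|)_+\}\,w.
\]
Near every point, one of the two terms is constant. Hence $\lip f_k(y)\le\eps'\|y\|^\sigma$.

Each $f_k$ vanishes near $0$, and the supports shrink to $0$. Pass to a subsequence whose supports lie in disjoint closed annuli, and let $f$ be the sum of these $f_k$. It is continuous, and $\lip f(y)\le\eps'\|y\|^\sigma$ for $y\neq0$. Put $\ell:=\eps'$ if $\sigma=0$, and $\ell:=1/2$ otherwise. After finitely many terms are dropped, $f$ is $\ell$-Lipschitz on $X$. So $\Phi:=I+f$ is a deformation of size at most $\eps'$, and $\Phi(a)=z$.

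Put $r_k:=(1-\ell)r$. If $y\in A$ and $\|\Phi(y)-z\|<r_k$, then $\|y-a\|<r$, so $\Phi(y)-z=y-a-L\|y-a\|w$. Now \eqref{half} follows from \eqref{cone}.

For the last assertion we change only $g$. Prescribe $g=z-a$ on $B_{3r}(a)$ and $g(u)=p-u$. Prescribe $g(y)=0$ when $\|y\|\le r$ or $\|y\|\ge3\max\{\|a\|,\|u\|\}$. The points $0,a,u$ are distinct, and the prescribed values at them are $\eps$-Lipschitz. So $g$ is $\eps_1$-Lipschitz on its domain if $r$ is small. By Kirszbraun's theorem \cite[Chapter~1]{BL}, it extends to $X$ with the same constant. The supports still shrink to $0$, because $\|u^k\|\le\|p^k\|/(1-\eps)$.
\end{proof}

\begin{theorem}\label{main}
Let $\Om_1,\dots,\Om_m$ be closed subsets of an Asplund space containing $\bx=0$, and let $0<q'\le q\le1$. Let the constants of Definition~\ref{conf} be computed with the exponent $q$.
\begin{enumerate}
\item $\rad_q[\text{subtransversality of order }q']=\theta_S$.
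\item If $q=1$ or $m=2$, then $\rad_q[\text{transversality of order }q']=\theta_T$.
\item If $X$ is Hilbert, $q=1$ and $m=2$, then $\rad_1[\text{intrinsic transversality}]=\theta_I$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Let $\theta$ be $\theta_S$ or $\theta_T$. If $\size_q\Phi<\theta(\Om)$, then $\theta(\Phi\Om)>0$ by \eqref{stab}. By Theorem~\ref{suff}, $\Phi\Om$ has the required property of order $q$, and hence of order $q'$.

For (iii), suppose that $\size_1\Phi<\eps_0<\eps<1$ and $\Phi\Om$ is not intrinsically transversal. Then, for every $c>0$, there are points $z_i\in\Phi_i(\Om_i)\setminus\Phi_j(\Om_j)$, $\{i,j\}=\{1,2\}$, arbitrarily close to $0$, such that $(z_i,z_i,v_i)$ is $c$-admissible for $\Phi_i(\Om_i)$ with $v_i:=z_j-z_i$. These points are nonzero.

Put $u_i:=\Phi_i^{-1}(z_j)\notin\Om_i$ and $a_i^0:=\Phi_i^{-1}(z_i)$. Then \eqref{hole} holds with $a_i^0$ and $\eps_0$. Since $u_i\ne a_i^0$, it holds with $\eps$ for all $a_i$ close enough to $a_i^0$. For small $c$, Lemma~\ref{trans}(i) now gives $\eps$-configurations of type (I). Thus $\theta_I\le\eps$.

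\emph{Upper bounds.} Let $\theta$ be the constant in question, and let $\theta<\eps_0<\eps<\eps'<\bar\eps$. Take $\eps_0$-configurations $(a_i^k,z_i^k,v_i^k)$ of the corresponding type with $a_i^k\to0$. Choose unit vectors $w_i^k$ with $\sum_i\langle v_i^k,w_i^k\rangle>0$. In each case we apply Lemma~\ref{real} with $\eps,\eps'$ to one set after another, passing to subsequences. This gives a tuple $\Phi$ of size at most $\eps'$. We use common radii $r_k\le1/4$, and indices $k\ge2$.

(i) Write $z^k$ for the common point of the configuration. Choose $t_k\in(0,r_k^k]$ with $t_k\le(\eps-\eps_0)\min_ih(a_i^k)$. Apply the lemma with the target points $z^k-t_kw_i^k$. Then $d(z^k,\Phi_i(\Om_i))\le t_k$ for all $i$. A common point $x$ of the deformed sets in $B_{r_k/2}(z^k)$ would satisfy
\[
\langle v_i^k,x-z^k+t_kw_i^k\rangle\le0\qquad(i=1,\dots,m).
\]
Summing gives $t_k\sum_i\langle v_i^k,w_i^k\rangle\le0$, which is false. So $z^k$ is at distance at least $r_k/2$ from the intersection. Since $z^k\to0$ and $t_k\le r_k^k$, the collection $\Phi\Om$ is not subtransversal of any order.

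(ii) Use the target points $z_i^k$. For $0<t<r_k/2$, put $x_i:=z_i^k+tw_i^k$. Each set $\Phi_i(\Om_i)-x_i$ is within $t$ of $0$. By the same summation, their intersection misses $B_{r_k/2}(0)$. Letting $t\downarrow0$ for each fixed $k$ shows that $\Phi\Om$ is not transversal of any order.

(iii) Use the last assertion of the lemma, so that also $\Phi_i(u_i^k)=z_j^k$. Then $z_j^k\notin\Phi_i(\Om_i)$. By \eqref{half}, $z_j^k-z_i^k$ is normal to $\Phi_i(\Om_i)$ at $z_i^k$. So $\Phi\Om$ is not intrinsically transversal.
\end{proof}

\begin{remark}
The radii do not depend on $q'$. Deformations of size below the radius preserve the property of order $q$. If the radius is less than $\bar\eps$, some deformation of any slightly larger size destroys it for all orders at once. In (iii), the pairs $(z_1^k,z_2^k)$ are in fact local minimizers of the distance between the deformed sets.
\end{remark}

The two lemmas also give a Lyusternik--Graves estimate for sets that is best possible for each collection and each size of perturbation.

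\begin{corollary}
Let $X$ be Hilbert. Then $\rad_1[\text{transversality}]=\min\{1,\tr\Om\}$. If $0<\eps\le\tr\Om<1$, then
\[
\inf\{\tr(\Phi\Om)\mid\size_1\Phi\le\eps\}=\sin(\arcsin\tr\Om-\arcsin\eps).
\]
\end{corollary}

\begin{proof}
The first equality follows from Theorem~\ref{main} and Proposition~\ref{P1}. For the second, we use parts (i) and (ii) of that proposition to compute the moduli.

Suppose $\tr(\Phi\Om)<t<1$ and $\size_1\Phi<\eps'<1$. In a $t$-configuration for $\Phi\Om$, each nonzero $v_i$ is within the angle $\arcsin t$ of a normal $n_i$; at the origin we take $n_i=v_i$. By Lemma~\ref{trans} with small $c$, the vector $n_i$ is within the angle $\arcsin\eps'$ of a normal to $\Om_i$ at a point near $0$. Hence $\arcsin\tr\Om\le\arcsin t+\arcsin\eps'$.

Conversely, let $\tr\Om<t<1$ and $0<\eps''<\eps$, and take a sequence of $t$-configurations for $\Om$ with $a_i\to0$. If $a_i\ne0$ and $v_i\ne0$, turn the nearest normal towards $v_i$ by the angle $\arcsin\eps''$, stopping if the direction of $v_i$ is reached. Call the result $v_i'$. Otherwise put $v_i'=v_i$. Along a subsequence, Lemma~\ref{real} makes the $v_i'$ normals of sets deformed with size at most $\eps$. The deformed collection has modulus at most $\sin(\arcsin t-\arcsin\eps'')$.
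\end{proof}

\begin{example}
(i) For the coordinate axes in $\R^2$ with the maximum norm, Lemma~\ref{Kru} gives $\tr\Om=1$. The distances from $v=(v^1,v^2)$ to the two normal lines are $|v^1|$ and $|v^2|$, while $\|v\|=|v^1|+|v^2|$. So the radius of transversality is $1/2$.

(ii) Let $q<1$ and $\kappa>0$, and consider the graphs of $t\mapsto\pm\kappa t|t|^\sigma$ in the Euclidean plane. The angle between their normal lines at $a_1$ and $a_2$ is $(\kappa/q+o(1))(\|a_1\|^\sigma+\|a_2\|^\sigma)$. The vertical gap between them is $2\kappa|t|^{1/q}$. Hence $\theta_T=\theta_S=\kappa/q$. The graphs are not subtransversal of any order greater than $q$.
\end{example}

\section{Convergence analysis of alternating projections}\label{S5}
In this section, $X$ is Hilbert, $q=1$ and $\Om=(A,B)$. Let $P_A(x)$ be the set of points of $A$ nearest to $x$. An \emph{alternating sequence} $(x_j)$ starts in one of the sets, and each term is a point of the other set nearest to the preceding term. In infinite dimensions nearest points may fail to exist; our statements concern all the sequences that do exist.

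The pair has the \emph{convergence property} if every alternating sequence starting near $0$ converges to a point of $A\cap B$. Put
\[
\rho:=\rad_1[\text{convergence property}],\qquad
\gamma:=\limsup_{\substack{A\ni a\to0,\ B\ni b\to0\\ a\ne b}}\frac{\min\{d(a,B),d(b,A)\}}{\|a-b\|},
\]
with $\gamma:=0$ if there are no such pairs.

The pair \emph{contracts with factor} $\kappa<1$ if $d(b,A)\le\kappa\|a-b\|$ for all $a\in A$ near $0$ and $b\in P_B(a)$, and likewise with the sets exchanged. Since $\|x_1-x_0\|\le\|x_0\|$, a sequence starting near $0$ then stays near $0$. It converges to some $x_\infty\in A\cap B$, and
\[
\|x_j-x_\infty\|\le\frac{\kappa^j}{1-\kappa}\|x_0\|.
\]

\begin{lemma}\label{slow}
Let $0<\eps<1$, $a\in A$, $b\in P_B(a)$, and $d(b,A)>\max\{0,1-2\eps^2\}\|a-b\|$. Then there are an $x\in A\setminus B$ with $\|x-a\|<\|a-b\|$ and a unit vector $v$ such that
\[
d(v,N_A(x))<\eps,\qquad d(-v,N_B(b))<\eps,\qquad d(b-x,\R_+v)<\eps\|b-x\|.
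\]
\end{lemma}

\begin{proof}
Put $D:=\|a-b\|$, $\kappa:=d(b,A)/D$ and $e:=(a-b)/D\in N_B(b)$. The Lipschitz function $g(s):=d(b+se,A)$ satisfies $g(0)=\kappa D$ and $g(D)=0$. Consider the interval between its first zero and the last preceding point where $g=\kappa D$. It contains an $s$ with $0<g(s)<\kappa D$ and $g'(s)\le-\kappa$. Put $p:=b+se$.

Lemmas~\ref{EVP} and \ref{SR} give $x_j\in A$ with $\|x_j-p\|\to g(s)$ and $d(-u_j,N_A(x_j))\to0$, where $u_j:=(x_j-p)/\|x_j-p\|$. For $t>0$,
\[
g(s-t)^2\le\|x_j-p\|^2+2t\|x_j-p\|\langle u_j,e\rangle+t^2.
\]
Letting $j\to\infty$ and then $t\downarrow0$ gives $\liminf_j\langle u_j,e\rangle\ge-g'(s)\ge\kappa$. Therefore
\[
\limsup_j\|x_j-a\|^2\le g(s)^2+(D-s)^2-2\kappa g(s)(D-s)<D^2.
\]
The last inequality holds because the convex function $t\mapsto g(s)^2+t^2-2\kappa g(s)t$ is less than $D^2$ at $t=0$ and at $t=D$.

Take $x:=x_j$ with $j$ large. Then $\|x-a\|<D=d(a,B)$, so $x\notin B$. The unit bisector $-v$ of $e$ and $u_j$ makes an angle with both that stays below $\arcsin\eps$ by a margin independent of $j$. The same is true of its angle with $x-b=se+\|x-p\|u_j$. The three estimates follow.
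\end{proof}

\begin{lemma}\label{push}
Let $0<\lambda\le1/100$, $a\in A$, $D:=\|a-p\|>0$ and $d(p,A)\ge(1-\lambda^2)D$. Let $\|z-a\|\le\lambda D$ and $\|z-p\|\le d(p,A)$. There is a $76\lambda$-Lipschitz map $f:X\to X$, vanishing outside $B_{D/3}(a)$, such that $z$ is a point of $(I+f)(A)$ nearest to $p$.
\end{lemma}

\begin{proof}
Lemma~\ref{EVP}, applied to $\|\cdot-p\|-d(p,A)$, gives $x\in A$ with $\|x-a\|\le\lambda D$ and
\[
\|y-p\|\ge\|x-p\|-\lambda\|y-x\|\qquad\text{for all }y\in A.
\]
Put $e:=(a-p)/D$ and $w:=z-x$, so that $\|w\|\le2\lambda D$. Define
\[
\chi(y):=\min\{1,(2-8\|y-x\|/D)_+\},\qquad f(y):=\chi(y)\big(w+20\lambda\|y-x\|e\big).
\]
This map vanishes when $\|y-x\|\ge D/4$. Its Lipschitz constant is at most $20\lambda+(8/D)\cdot7\lambda D=76\lambda$, and $x+f(x)=z$.

On $B_{D/3}(a)$, the gradient $u(y):=(y-p)/\|y-p\|$ is $3/(2D)$-Lipschitz and satisfies $\langle u(y),e\rangle\ge0.9$. This ball contains $y$ and $y+w$ whenever $\|y-x\|\le D/4$. In particular, $y\mapsto\|y+w-p\|-\|y-p\|$ is $3\lambda$-Lipschitz on $\overline B_{D/4}(x)$.

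Let $y\in A$. If $\|y-x\|\le D/8$, convexity of the norm gives
\[
\|y+f(y)-p\|\ge\|y+w-p\|+18\lambda\|y-x\|\ge\|z-p\|+14\lambda\|y-x\|.
\]
Otherwise $\langle u(y),f(y)\rangle\ge\chi(y)(18/8-2)\lambda D\ge0$, and so $\|y+f(y)-p\|\ge\|y-p\|\ge\|z-p\|$.
\end{proof}

\begin{theorem}\label{AP}
Let $A,B$ be closed subsets of a Hilbert space containing $0$.
\begin{enumerate}
\item For every $\eps\in(0,\theta_I)$, the pair contracts with factor $\max\{0,1-2\eps^2\}$.
\item The radius of the convergence property satisfies
\[
\max\Big\{\theta_I,\ \frac{(1-\gamma)\theta_S}{200}\Big\}\le\rho\le\min\big\{\theta_S,\ 150\sqrt{1-\gamma}\big\}.
\]
In particular, $\rho>0$ if and only if $\theta_S>0$ and $\gamma<1$.
\item If $\rho>0$, the pair contracts with every factor in $(1-(\rho/150)^2,1)$. Every deformation of size less than $\rho$ yields a pair that contracts with some factor. Thus convergence and linear convergence have the same radius.
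\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose the assertion fails. After exchanging the sets if necessary, Lemma~\ref{slow} applies to pairs $(a,b)$ arbitrarily close to $0$, and $b\notin A$. Its last estimate provides a linear operator $T$ of rank at most one, with $\|T\|<\eps$, such that $(I+T)(b-x)$ is a positive multiple of $v$. The triples $(x,x+Tx,v)$ and $(b,b+Tb,-v)$ satisfy \eqref{hole} with $u_1=b$ and $u_2=x$. They form an $\eps$-configuration of type (I), contrary to $\eps<\theta_I$.

(ii) If $\size_1\Phi<1$, then $\size_1(\Psi\circ\Phi)\le\size_1\Phi+2\size_1\Psi$. Hence, for any property,
\begin{equation}\label{comp}
\text{a deformation of size less than the radius leaves the radius positive.}
\end{equation}
Together with (i) and Theorem~\ref{main}(iii), this gives $\theta_I\le\rho$.

\emph{Proof that $\rho\le\theta_S$.} In the construction for Theorem~\ref{main}(i), take $w_1^k=-w_2^k=v_1^k/\|v_1^k\|$. By \eqref{half} and $t_k\le r_k/4$, each of the two points $z^k\mp t_kw_1^k$ is a point of its deformed set nearest to the other. They generate nonconvergent alternating sequences arbitrarily close to $0$.

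\emph{Proof that $\rho\le150\sqrt{1-\gamma}$.} Since $\rho\le1$, it suffices to show that $\rho\le76\lambda$ whenever $\lambda\le1/100$ and $\gamma>1-\lambda^2/2$. Take $a_k\in A$ and $b_k\in B$ tending to $0$ such that $D_k:=\|a_k-b_k\|>0$ and
\[
\min\{d(a_k,B),d(b_k,A)\}\ge(1-\lambda^2/2)D_k.
\]
Put $z_k:=a_k+\lambda^2(b_k-a_k)$ and $p_k:=b_k+\lambda^2(a_k-b_k)$. Then
\[
\|a_k-p_k\|=(1-\lambda^2)D_k\le\|a_k\|,\qquad
d(p_k,A)\ge(1-\tfrac32\lambda^2)D_k>\|z_k-p_k\|.
\]
Lemma~\ref{push} gives a map $f_k$, vanishing outside $U_k:=B_{\|a_k\|/3}(a_k)$, such that $(I+f_k)(A)$ contains $z_k$ and misses $V_k:=B_{\|z_k-p_k\|}(p_k)$.

Each set $U_k\cup V_k$ is bounded away from $0$, and these sets shrink to $0$. Pass to a subsequence along which they lie in disjoint closed annuli. Then $\Phi_1:=I+\sum f_k$ is a deformation of size at most $76\lambda$. It maps each $U_k$ onto itself, so $z_k$ is still a point of $\Phi_1(A)$ nearest to $p_k$. In the same way, along a further subsequence, we make $p_k$ a point of $\Phi_2(B)$ nearest to $z_k$. The deformed pair lacks the convergence property.

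\emph{Proof that $\rho\ge(1-\gamma)\theta_S/200$.} Let $\theta_S>0$ and $\gamma<\gamma'<1$. Put $\eps:=(1-\gamma')\theta_S/200$, and let $(A',B')=\Phi\Om$ with $\size_1\Phi<\eps$. We show that this pair contracts with factor $1-\eps^2$.

Otherwise, up to exchanging the sets, there are $a'\in A'$ arbitrarily close to $0$ and $b'\in P_{B'}(a')$ with $d(b',A')>(1-\eps^2)D$, where $D:=\|a'-b'\|\le R:=\|a'\|$. Put $a:=\Phi_1^{-1}(a')$ and $b:=\Phi_2^{-1}(b')$. Then $\|a-a'\|\le2\eps R$ and $\|b-b'\|\le3\eps R$. Only points of norm at most $6R$ matter in computing $d(a,B)$ and $d(b,A)$, and they are moved by at most $6\eps R$. Hence
\[
D-10\eps R\le\min\{d(a,B),d(b,A)\}\le\gamma'\|a-b\|\le\gamma'(D+5\eps R).
\]
It follows that $D\le15\eps R/(1-\gamma')=0.075\,\theta_SR$.

Apply Lemma~\ref{slow} to $a',b'$, obtaining $x$ and $v$. Both $x$ and $b'$ have norm at least $R-D$, and both are within $D$ of their midpoint $z$. So $(x,z,v)$ and $(b',z,-v)$ form a $(\theta_S/10)$-configuration of type (S) for $(A',B')$. Now \eqref{stab} gives $\theta_S\le\eps+\theta_S/5$, a contradiction.

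(iii) If $b\in P_B(a)$, then $d(b,A)\le\|a-b\|=d(a,B)$. So the pair contracts with every factor in $(\gamma,1)$, and $\gamma\le1-(\rho/150)^2$ by (ii). The remaining assertions follow from \eqref{comp}.
\end{proof}

\begin{remark}
Since $\theta_T\le\theta_I$, part (i) shows that a transversal pair contracts with every factor in $(\max\{0,1-2(\tr\Om)^2\},1)$. Lewis, Luke and Malick \cite{LLM} obtained this rate for two super-regular sets in finite dimensions, and related it to the conditioning of the problem. Linear convergence without regularity of the sets is due to \cite{DIL}; Lemma~\ref{slow} is a variant of the distance decrease argument used there. See also \cite{NR}. Part (iii) is of a different kind: it deduces a linear rate from stability of convergence alone.
\end{remark}

For semialgebraic sets, the three radii $\theta_I$, $\rho$ and $\theta_S$ are comparable, and they are rarely small.

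\begin{theorem}\label{SA}
Let $A,B\subset\R^n$ be closed semialgebraic sets containing $0$.
\begin{enumerate}
\item $\theta_I\le\rho\le\theta_S\le\sqrt2\,\theta_I$.
\item If $Q$ is Haar distributed on the orthogonal group $O(n)$, then
\[
\operatorname{Prob}\{\theta_I(A,QB)<\eps\}\le C\eps\qquad\text{for all }\eps>0,
\]
where $C$ depends only on $A$ and $B$. In particular, for almost every $Q$, alternating projections converge linearly near $0$ for $(A,QB)$ and for all its sufficiently small deformations.
\end{enumerate}
\end{theorem}

\begin{proof}
We use standard facts from \cite{BCR}. Consider the semialgebraic set
\[
M:=\{(\|a\|,a/\|a\|,\nu)\mid a\in A\setminus\{0\},\ \nu\in N_A(a),\ \|\nu\|=1\},
\]
and the compact set $\Lambda_A:=\{(p,\nu)\mid(0,p,\nu)\in\overline M\}$. Partition $A$ into finitely many semialgebraic $C^1$ manifolds. Normals to $A$ are orthogonal to these manifolds, so $\dim M\le n-1$. Since $\{0\}\times\Lambda_A\subset\overline M\setminus M$, we get $\dim\Lambda_A\le n-2$.

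By curve selection, each $(p,\nu)\in\Lambda_A$ is the limit of $(a(t)/\|a(t)\|,\nu(t))$ along a semialgebraic curve with $a(t)\to0$ and $\nu(t)\in N_A(a(t))$. Here $\nu(t)\perp a'(t)$, and the Puiseux expansion gives $a'(t)/\|a'(t)\|\to p$. So $\Lambda_A$ consists of orthonormal pairs. The same statements hold for $B$.

(i) Only the last inequality is left to prove. Take a sequence of $\eps$-configurations of type (I) with $a_i\to0$, where $\sqrt2\eps<1$. Put $e:=v_1/\|v_1\|$. The orthogonality just proved gives $|\langle e,a_i\rangle|\le(\eps+o(1))\|a_i\|$. Since $z_2-z_1$ is parallel to $e$, the component of $a_2-a_1$ orthogonal to $e$ has norm at most $\eps(\|a_1\|+\|a_2\|)$. Hence
\[
\|a_1-a_2\|\le(\sqrt2\eps+o(1))(\|a_1\|+\|a_2\|).
\]
Replace both $z_i$ by the point dividing $[a_1,a_2]$ in the ratio $\|a_1\|:\|a_2\|$. This gives configurations of type (S), and $\theta_S\le\sqrt2\eps$.

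(ii) If $n=1$, then $\Lambda_A$ is empty and $\theta_I(A,QB)=1$. Let $n\ge2$, and put
\[
\Sigma:=\{Q\in O(n)\mid (Qp,-Q\nu)\in\Lambda_A\text{ for some }(p,\nu)\in\Lambda_B\}.
\]
The matrices sending one given orthonormal pair to another form a set of codimension $2n-3$ in $O(n)$. Therefore
\[
\dim\Sigma\le2(n-2)+\dim O(n)-(2n-3)=\dim O(n)-1.
\]
Suppose $\theta_S(A,QB)<\eps$, with $\eps$ small. By Proposition~\ref{P1}(iii), there is a $(p,\nu)\in\Lambda_B$ such that $(Qp,-Q\nu)$ is within $O(\eps)$ of $\Lambda_A$. Two orthonormal pairs at distance $O(\eps)$ differ by an orthogonal map within $O(\eps)$ of the identity. So $d(Q,\Sigma)=O(\eps)$.

A compact semialgebraic set of dimension $j$ can be covered by $O(\eps^{-j})$ balls of radius $\eps$ \cite[Chapter~5]{YC}. Hence the set of these $Q$ has Haar measure $O(\eps)$. The result follows from (i) and Theorem~\ref{AP}.
\end{proof}

\begin{remark}
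Estimating a probability by the volume of a neighbourhood of the ill-posed problems follows Demmel \cite{Dem}. The generic transversality theorem of \cite{DIL} translates one of the sets, and so does not keep a prescribed solution. Theorem~\ref{SA} keeps it, even when it is singular. For example, $A$ can be the set of matrices of rank at most $r$, $\bx$ a matrix of smaller rank, and $B$ a uniformly random affine subspace through $\bx$ of any fixed dimension.
\end{remark}

\begin{example}
Let $A,B$ be lines through $0$ at an angle $\alpha\in(0,\pi/2]$, and put $s:=\sin(\alpha/2)$.

In $\R^2$, Proposition~\ref{P1} gives $\theta_T=\theta_S=s$, so $\theta_I=\rho=s$. Each projection shortens the step by exactly the factor $\cos\alpha=1-2s^2$. Thus Theorem~\ref{AP}(i) is sharp.

In $\R^3$, the lines have a common unit normal $\nu$, so $\theta_T=0$ and $\theta_S=s$. Take unit vectors $a_1\in A$ and $a_2\in B$ at the angle $\alpha$, and put
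\[
v_1=-v_2:=\frac1{\sqrt2}\Big(\frac{a_2-a_1}{2s}+\nu\Big),\qquad z_i:=\frac{a_1+a_2}2-\frac s{\sqrt2}v_i.
\]
These triples are $(s/\sqrt2)$-admissible. Put $T_i:=\langle\cdot,a_i\rangle(z_i-a_i)$ and $u_i:=(I+T_i)^{-1}z_j$. Then \eqref{hole} holds, and $u_i\notin\Om_i$ because $z_1,z_2$ are linearly independent. Scaling towards $0$ and using Theorem~\ref{SA}(i) gives $\theta_I=s/\sqrt2$. So the three radii of Theorem~\ref{main} can all be different, and the constant $\sqrt2$ is sharp.
\end{example}

\section{Conclusions}\label{S6}
Theorem~\ref{main} provides the radius theorems for collections of sets requested in \cite{Cuo}, including H\"older versions. Theorem~\ref{AP} characterizes stable local convergence of alternating projections in Hilbert spaces and shows that it is always linear. The following questions are not settled here.
\begin{enumerate}
\item For $q<1$ and $m\ge3$, our construction shows only that $\theta_T$ is an upper bound for the radius of H\"older transversality. For which orders, if any, is it exact?
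\item We have determined when $\rho$ is positive, and found its value within a factor of $\sqrt2$ for semialgebraic sets. Is there an exact formula?
\item What is the radius of semitransversality, that is, of \eqref{tr} with $x=\bx$? Topological invariants such as those of \cite{EMP} may be needed.
\item What replaces Definition~\ref{conf} in Banach spaces that are not Asplund?
\end{enumerate}

\end{document}
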